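# The Memory Cost of Byzantine Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The `ByzantineSGD` method of Alistarh, Allen-Zhu and Li minimizes a convex function on $\mathbb R^d$ in $\widetilde O\big((\frac1m+\alpha^2)/\varepsilon^2\big)$ iterations, using $m$ machines of which an $\alpha$-fraction are adversarial. Its master stores $m$ vectors, whereas plain SGD stores one. We determine how far this memory can be reduced. If the master keeps $S\ge\widetilde\Omega(d)$ bits, the adversary knows its state, and $\varepsilon$ is polynomially small in $md$, then the optimal number of iterations is
$$\widetilde\Theta\Big(\frac1{\varepsilon^2}\Big(\frac1m+\alpha^2+\frac{\alpha}{\sqrt S}+\frac{\alpha d}{S}\Big)\Big).$$
In particular, linear speedup costs about one stored vector per Byzantine machine. The lower bound holds for arbitrary update rules. It rests on a structure theorem, proved by optimal transport: on weakly biased random inputs, an $S$-bit streaming algorithm is sensitive, in each state, to only $O(1+S/\log\frac1\varepsilon)$ directions of the input mean.

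## 1 Introduction

In distributed stochastic optimization, a faulty machine can hide a small bias inside the noise of its gradient. No single message exposes the bias, so a defense has to compare machines over time. Alistarh, Allen-Zhu and Li [1] built `ByzantineSGD` on this idea. Its master keeps a running sum $B_i\in\mathbb R^d$ for every machine $i$, and discards machines whose sums stray from the majority.

Such a method can be judged on two counts:

- SPEEDUP: the factor by which $m$ machines beat one reliable machine.
- MEMORY: the amount of information the master carries from one iteration to the next.

The first count was settled in [1]. The best speedup is $\min\{m,1/\alpha^2\}$ up to logarithms, and `ByzantineSGD` attains it. On the second count, `ByzantineSGD` is $m$ times as expensive as SGD, and the lower bound of [1] does not say whether this is needed. We find the best speedup for every memory budget.

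### 1.1 The Model

We use the oracle model of [1, Section 2.1]. The master announces a point, each good machine replies with a fresh stochastic gradient there, and a fixed set of at most $\alpha m$ Byzantine machines reply as they please.

We add one restriction: only $S$ bits survive between iterations. Within an iteration the master sees all $m$ replies, and has unlimited computation and fresh random coins.

The Byzantine machines know the master's current state, but not its future coins. For a deterministic master this is already so in [1], since past replies determine the state. `ByzantineSGD` tolerates such an adversary.

### 1.2 Our Results

In the informal statements, the smoothness, Lipschitz, diameter and noise parameters are constants, and $\alpha\in[\frac1m,0.1)$. Our main result is a lower bound.

> **Theorem 1** (informal). *If $\varepsilon\le1/\mathrm{poly}(md)$, then every $S$-bit master that finds an $\varepsilon$-approximate minimizer, even of a linear function, needs*
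> $$T=\widetilde\Omega\Big(\frac1{\varepsilon^2}\Big(\frac1m+\alpha^2+\frac{\alpha}{\sqrt S}+\frac{\alpha d}{S}\Big)\Big)\ \text{iterations.}$$

The first two terms come from [1], and the last two are new. No term is missing:

> **Theorem 2** (informal). *For every $S\ge d\cdot\mathrm{polylog}(md/\varepsilon)$, there is an $S$-bit master that minimizes smooth convex functions in*
> $$T=\widetilde O\Big(\frac1\varepsilon+\frac1{\varepsilon^2}\Big(\frac1m+\alpha^2+\frac{\alpha}{\sqrt S}+\frac{\alpha d}{S}\Big)\Big)\ \text{iterations.}$$

The term $1/\varepsilon$ is negligible in the range of Theorem 1. In that range we obtain three consequences.

1. **The rate of `ByzantineSGD` takes $\widetilde\Theta(bd+b^2)$ bits, where $b=\min\{\alpha m,1/\alpha\}$.** At $\alpha=m^{-1/2}$, the largest fraction that permits linear speedup, the memory $md$ can be lowered to $\sqrt m\,d+m$ and no further.
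2. **With the $\widetilde O(d)$ memory of SGD, the term $\alpha^2$ degrades to $\alpha$.** Up to logarithms, no defense then beats choosing about $1/\alpha$ machines at random and hoping that all are good.
3. **Secrecy saves a polynomial factor.** A master that can hide its state attains the rate of [1] with $\widetilde O(d+m)$ bits (Proposition 3.5). For $\alpha=m^{-1/2}$ and $d\ge m$, this saves a factor of about $\sqrt m$.

*Remark* 1.1. We have not optimized the polynomial in Theorem 1, and we do not determine the tradeoff for larger $\varepsilon$. The algorithm in Theorem 2 serves to show tightness: it uses exhaustive search within an iteration. Both theorems concern machines that send plain gradients. If machines keep their own running averages, as in [13], the history is stored outside the master.

### 1.3 Our Techniques and Algorithms

If the master stored a linear sketch of the replies, the adversary could try to hide in its kernel. An arbitrary $S$-bit state has no kernel, so our first step is to supply one.

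The conditional expectations of any collection of tests of a later state form a vector-valued martingale. Because memory is bounded, this martingale lives on a small finite set. Optimal transport gives a convex function with a sharp kink at every point of that set. If the martingale's increments had high rank, the kinks would push up the expected value of this function too quickly. So the increments have approximately low rank. A minimax argument then gives one small subspace per state that works for all tests at once.

The adversary uses these subspaces in two attacks. In the first, Byzantine machines are truthful in the few directions that the master watches closely, and cancel the good machines' signal in all other directions. This gives the term $\alpha d/S$. In the second, they cancel the signal only on average over the random Byzantine set, and we show that the master learns little about that set. This gives $\alpha/\sqrt S$.

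For the upper bound, we replace the sums $B_i$ by $\widetilde O(bd+b^2)$ random parity checks on them. These suffice to erase any $2b$ machines after the fact, at a constant-factor cost in noise.

| result | bits at the master | $\varepsilon^2T$ |
|---|---|---|
| mini-batch SGD ($\alpha=0$) | $d$ | $1/m$ |
| `ByzantineSGD` [1] | $md$ | $1/m+\alpha^2$ |
| lower bound of [1] | unlimited | $1/m+\alpha^2$ |
| `SketchedSGD` (Theorem 3.4) | $S\ge d$ | $1/m+\alpha^2+\alpha/\sqrt S+\alpha d/S$ |
| lower bound (Theorem 5.1 with [1]) | $S$ | $1/m+\alpha^2+\alpha/\sqrt S+\alpha d/S$ |

Table 1: Memory and iteration counts for small $\varepsilon$, with logarithmic factors omitted.

### 1.4 Related Work

**History in Byzantine Optimization.** The closest work is [1], whose running sums were extended to non-convex objectives in [4]. Karimireddy, He and Jaggi [13] showed that methods which ignore the machines' histories can fail to converge. Their result does not count the bits that must be kept. Dorfman, Yehya and Levy [11] remove the bias of robust aggregation by multilevel Monte Carlo, and our outer loop adapts their idea. Random projections have been studied for Byzantine optimization in [19]. We know of no earlier tradeoff between the master's memory and the speedup.

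**Estimation with Bounded Memory.** Braverman, Garg and Woodruff [7] proved space lower bounds for counting many coins at once. Wu, Wang and Deng [21] determined the memory cost of fault-free Gaussian mean estimation, by bounding the trace of the Fisher information of the state. Our structure theorem bounds a rank instead, and allows the mean to depend on the state. Streaming robust estimation is studied in [10, 17]. There the corruption affects individual samples, which have no persistent source.

**Linear Sketches.** Li, Nguyen and Woodruff [15] showed that turnstile algorithms that are correct on very long worst-case streams can be replaced by linear sketches; see [14] for limitations. Our theorem is a local analogue for random streams of polynomial length. Adversaries who see the state of a streaming algorithm were studied by Ajtai et al. [3]. Their adversary writes the entire stream, whereas ours controls a small fixed part of it.

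**Borrowed Tools.** The equal-mass cells in Lemma 4.2 are those of semi-discrete optimal transport [6], and their use is inspired by the Aleksandrov–Bakelman–Pucci estimate. Lemma 5.3 is a block variant of the leverage reduction in [8]. The second attack follows the strategy of [2], which bounds a testing divergence through what has been learned about a hidden parameter. Our estimator combines random parity checks over the reals [22], a subset-consistency decoder as in [12], and Newman's reduction of randomness [16].

### 1.5 Roadmap

Section 2 fixes the model. Section 3 gives the algorithm, Section 4 proves the structure theorem, and Section 5 derives the lower bounds. Sections 4 and 5 do not depend on Section 3.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The $k$-th largest singular value is $\sigma_k(\cdot)$, taken to be zero if $k$ exceeds the rank. Logarithms are natural, and projectors are orthogonal.

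### 2.1 Byzantine Optimization with Bounded Memory

The objective $f(x)=\mathbb E_\omega f_\omega(x)$ is to be minimized over the ball $\|x\|\le D$, with minimizer $x^*$. It is convex and $L$-smooth, and $\|\nabla f\|\le G$ on the ball. As in [1], we assume $\|\nabla f_\omega(x)-\nabla f(x)\|\le\mathcal V$. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $d$ and $(LD^2+GD+\mathcal VD)/\varepsilon$.

**Definition 2.1.** *An $S$-bit master has states $M_0,\dots,M_T\in\{0,1\}^S$, with $M_0$ fixed. Its query in iteration $t$ is a function of $(t,M_{t-1})$. The state $M_t$ is drawn from a distribution determined by $t$, $M_{t-1}$ and the $m$ replies. The output $\hat x$ is a possibly randomized function of $M_T$.*

The Byzantine set is chosen before the run. Its replies in iteration $t$ may depend on $M_0,\dots,M_{t-1}$ and on all good replies up to and including iteration $t$. The master is *$\varepsilon$-accurate* if $f(\hat x)-f(x^*)\le\varepsilon$ with probability at least $2/3$, for every instance and every adversary.

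### 2.2 Useful Inequalities

**Lemma 2.2** (Pinelis [18]). *The sum of $t$ vector martingale differences, each of norm at most $a$, has norm at most $a\sqrt{2t\log(2/\delta)}$ with probability at least $1-\delta$.*

**Lemma 2.3** ([9]). *A $k\times k'$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt{k'}+y$. If $k\ge k'$, its least singular value is at least $\sqrt k-\sqrt{k'}-y$. Each bound fails with probability at most $e^{-y^2/2}$.*

**Lemma 2.4** (matrix Chernoff [20]). *Let $Z$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $u$, with $\mathbb EZ=p\,\mathrm{Id}$. Then $Z\succeq\frac p2\mathrm{Id}$ with probability at least $1-re^{-p/(8u)}$.*

## 3 SketchedSGD for Convex Objectives

Fix a target speedup, that is, an integer $1\le n\le\min\{m,\alpha^{-2}\}$. By enlarging $\mathcal V$ we may assume $\mathcal V\ge\varepsilon/D$.

The master listens to a *committee*, chosen uniformly from $\lfloor m/n\rfloor$ fixed disjoint groups of $n$ machines. In expectation it has at most $2\alpha n$ Byzantine members. If $\alpha\le1/80$, put $b=\lfloor20\alpha n\rfloor$. If $1/80<\alpha<0.1$, replace $n$ by $1$, which loses a constant factor, and put $b=0$. In both cases
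$$b\le\min\{n/4,\,20\sqrt n\},$$
and with probability at least $0.9$ the committee has at most $b$ Byzantine members. We condition on such a committee and label it $[n]$.

**Algorithm 1** `SketchedSGD`$(\eta,K,J)$

1. Choose the committee and set $x\leftarrow0$.
2. Repeat $K$ times:
   - Set $\nu_0\leftarrow\mathsf{Estimate}(x,1)$ and $g\leftarrow\nu_0$.
   - For $j=1,\dots,J$, toss a fresh fair coin. On tails, leave this loop. On heads, set $\nu_j\leftarrow\mathsf{Estimate}(x,2^j)$ and $g\leftarrow g+2^j(\nu_j-\nu_{j-1})$.
   - Replace $x$ by the projection of $x-\eta g$ onto the ball.
3. Output the average of the $K$ new iterates.

**High-Level Idea.** The routine $\mathsf{Estimate}(x,t)$ queries $x$ for $t$ iterations. Let $Y_i$ be the average reply of machine $i$. The routine stores only $\sum_iY_i$ and $\sum_iA_iY_i$, for suitable matrices $A_i\in\mathbb R^{k\times d}$. The second sum is used to remove suspected machines from the first.

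### 3.1 Concentration of the Sketch

Suppose $b\ge1$ and $\delta\in(0,\frac12)$. Let $k=\lceil Cb(d+b\log n+\log\frac1\delta)\rceil$ for a large constant $C$, and let $A=[A_1\cdots A_n]$. For $U\subset[n]$ of size $2b$, let $A_U$ consist of the blocks indexed by $U$, and define
$$\Psi_U=[\mathrm{Id}\cdots\mathrm{Id}]\,A_U^+\in\mathbb R^{d\times k}.$$
Call $A$ *regular* if $\|A\|\le3\sqrt n$ and, for every $U$, the least singular value of $A_U$ is at least $\frac12$ and $\|\Psi_U\sum_{i\notin U}A_i\|\le n/4$. In that case $\Psi_UA_i=\mathrm{Id}$ for $i\in U$, and $\|\Psi_U\|\le2\sqrt{2b}$.

**Claim 3.1.** *There is a list of $\mathrm{poly}(nd/\delta)$ matrices with the following property. For every $\Xi=(\xi_i)\in(\mathbb R^d)^n$, all but a $\delta/2$ fraction of the list are regular and satisfy*
$$\Big\|\Psi_U\sum_{i\notin U}A_i\xi_i\Big\|\le\|\Xi\|\quad\text{for every }U.\tag{3.1}$$

*Proof.* Fix a unit vector $\Xi$, and draw $A$ with independent $\mathcal N(0,1/k)$ entries. We use Lemma 2.3 with $y^2=4b\log n+2\log(16/\delta)$. It directly gives the required bounds on $\|A\|$ and on each $A_U$.

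Conditioned on $A_U$, the matrix $\Psi_U$ has rank at most $d$ and is independent of the other blocks. By rotation invariance and Lemma 2.3,
$$\Big\|\Psi_U\sum_{i\notin U}A_i\Big\|\le\zeta\sqrt n,\qquad\Big\|\Psi_U\sum_{i\notin U}A_i\xi_i\Big\|\le\zeta,$$
where $\zeta=2\sqrt{2b/k}\,(2\sqrt d+y)\le\frac14$. The total failure probability is at most $4n^{2b}e^{-y^2/2}=\delta/4$.

Take a $\frac1{10n}$-net of the unit sphere, of size at most $(30n)^{nd}$. By Hoeffding's inequality and a union bound, some list of $O(nd\log n/\delta^2)$ matrices has failure fraction at most $\delta/2$ at every net point. For regular $A$, the linear map in (3.1) has norm at most $6\sqrt{2bn}\le5n$. Hence the bound $\frac14$ at the nearest net point implies (3.1). □

The list is part of the master's update rule, so only an index into it is stored.

### 3.2 Bounding Error Terms

**Lemma 3.2.** *$\mathsf{Estimate}(x,t)$ can be implemented with $\widetilde O(d+bd+b^2)\cdot\mathrm{polylog}(t/\delta)$ bits. Its output satisfies $\|\nu\|\le G$ and, with probability at least $1-\delta$ conditioned on the past,*
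$$\|\nu-\nabla f(x)\|\le\beta/\sqrt t,\qquad\text{where }\beta=O\big(\mathcal V\sqrt{\log(n/\delta)/n}\big).$$

*Proof.* Clip all replies to norm $G+\mathcal V$, which leaves good replies unchanged. Project the final answer onto the ball of radius $G$, which cannot increase its error. If $b=0$, return the average and apply Lemma 2.2.

Otherwise draw $A$ afresh from the list, and return $0$ if it is not regular. The matrix $Q_U=\sum_{i\notin U}(\mathrm{Id}-\Psi_UA_i)$ has least singular value at least $n/4$. From its two stored sums the master can compute
$$\nu_U=Q_U^{-1}\Big(\sum_iY_i-\Psi_U\sum_iA_iY_i\Big)=Q_U^{-1}\sum_{i\notin U}(\mathrm{Id}-\Psi_UA_i)Y_i .$$
It finds a set $I'$ of size $b$ and a vector $\nu$ that minimize $\max_{U\supseteq I'}\|\nu_U-\nu\|$, and returns $\nu$.

Let $I$ be a set of size $b$ containing the Byzantine members. Put $\xi_i=Y_i-\nabla f(x)$ for $i\notin I$, and $\xi_i=0$ for $i\in I$. These vectors are independent of $A$. Let $a=\mathcal V\sqrt{2\log(8n/\delta)/t}$. By Claim 3.1 and Lemma 2.2, with probability at least $1-\delta$, the matrix $A$ is regular, (3.1) holds, every $\|\xi_i\|\le a$, and $\|\sum_i\xi_i\|\le a\sqrt n$. Then every $U\supseteq I$ satisfies
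$$\|\nu_U-\nabla f(x)\|\le\tfrac4n\big(a\sqrt n+2ba+a\sqrt n\big)=O(a/\sqrt n).$$
So the minimum found by the master is $O(a/\sqrt n)$. Some $U$ contains $I\cup I'$, and the triangle inequality gives the error bound.

All stored numbers, and the norms of the maps that define $\nu_U$, are polynomially bounded. Thus logarithmically many bits per number keep the rounding error of every $\nu_U$ below $a/\sqrt n$. □

**Lemma 3.3.** *For suitable $J$ and $\log(1/\delta)$, both $\widetilde O(1)$, each outer step of Algorithm 1 takes $J+1$ iterations in expectation. Conditioned on the past, it satisfies*
$$\|\mathbb Eg-\nabla f(x)\|\le\frac{\varepsilon}{80D},\qquad\mathbb E\|g-\nabla f(x)\|^2=\widetilde O(\mathcal V^2/n).$$

*Proof.* Let $\nu_0,\dots,\nu_J$ be the estimates in a run where all coins show heads. The adversary cannot see coins not yet tossed. So the actual run can be coupled with this run stopped at an independent level $j^*$, where $\Pr[j^*\ge j]=2^{-j}$.

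This gives the expected length, and also $\mathbb Eg=\mathbb E\nu_J$. The bias is therefore at most $\beta2^{-J/2}+2G\delta$. If all $J+1$ estimates are accurate, then $\|g-\nabla f(x)\|=O(\beta2^{j^*/2})$, and we have $\mathbb E2^{j^*}\le J+1$. Otherwise the error is $O(2^JG)$. So the second moment is $O\big((J+1)(\beta^2+\delta4^JG^2)\big)$. Take $\delta=4^{-J-1}\mathcal V^2/(n(G+\mathcal V)^2)$, and the least $J$ that gives the stated bias. □

### 3.3 Convergence

**Theorem 3.4.** *Let $\alpha<0.1$, and let $1\le n\le\min\{m,\alpha^{-2}\}$ be an integer. There is an $\varepsilon$-accurate master with*
$$S=\widetilde O(d+\alpha nd+\alpha^2n^2)\quad\text{and}\quad T=\widetilde O\Big(1+\frac{LD^2}\varepsilon+\frac{D^2\mathcal V^2}{n\varepsilon^2}\Big).$$

Theorem 2 follows by taking $n=\lfloor\min\{m,\alpha^{-2},\sqrt{S'}/\alpha,S'/(\alpha d)\}\rfloor$, where $S'\ge d$ is $S$ divided by a polylogarithmic factor.

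*Proof of Theorem 3.4.* Let $e_l=g_l-\nabla f(x_l)$ be the error in outer step $l$. For $\eta\le\frac1{2L}$, the standard analysis of projected SGD (inequality (3.5) of [1], with one machine) gives
$$f(\hat x)-f(x^*)\le\frac{D^2}{2\eta K}-\frac1K\sum_l\langle e_l,x_l-x^*\rangle+\frac\eta K\sum_l\|e_l\|^2 .$$
By Lemma 3.3, the middle term has expectation at most $\varepsilon/40$. So does the sum of the other two, for a suitable $\eta$ and $K=\widetilde O(1+LD^2/\varepsilon+D^2\mathcal V^2/(n\varepsilon^2))$. Rounding the $O(1)$ vectors of the outer loop toward zero, at inverse-polynomial precision, adds at most $\varepsilon/20$.

Abort after $10K(J+1)$ iterations. By Markov's inequality, an abort and an error above $\varepsilon$ each have probability at most $0.1$. Including the choice of the committee, the failure probability is at most $0.3$. □

### 3.4 Secret State

**Proposition 3.5.** *Suppose the adversary sees all queries and replies, but not the master's state. Then Theorem 3.4 holds with $S=\widetilde O(d+n)$.*

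*Proof.* We replace $\mathsf{Estimate}$ by a sketched version of the filter in [1]. Let $B_i^{(l)}$ be the sum of the first $l\le t$ clipped replies of machine $i$. Keep a polylogarithmic-size linear sketch [5] of each sum, using one fresh secret seed. The query stays fixed during the call, so the replies are independent of the seed.

Put $a=\mathcal V\sqrt{2t\log(8nt/\delta)}$. With probability at least $1-\delta$:

- every distance $\|B_i^{(l)}-B_j^{(l)}\|$ is estimated between one and two times its value;
- every good $B_i^{(l)}$ is within $a$ of $l\nabla f(x)$;
- the total noise of the good members has norm at most $a\sqrt n$.

After each iteration, permanently drop any machine that is not within estimated distance $4a$ of a majority of the committee. Accept that iteration's replies from the remaining machines, and at the end return the average accepted reply.

No good machine is dropped. A machine that survives iteration $l$ is within $4a$ of a good one, hence within $5a$ of $l\nabla f(x)$. The error is therefore at most $(a\sqrt n+5ba)/(nt/2)$. This is the bound of Lemma 3.2 up to a logarithm, and the rest of the analysis is unchanged. □

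## 4 Bounded Memory Is Locally a Linear Sketch

A *program* has states $M_t\in\{0,1\}^S$, with $M_0$ fixed. The state $M_t$ is drawn from a distribution determined by $t$, $M_{t-1}$ and an input $X_t\in\{\pm1\}^N$. Let $\mathcal F_t$ denote the history of inputs and states through step $t$.

Fix $\kappa\in(0,\frac12]$, and cut time into *windows* of length $\lfloor1/\kappa\rfloor$; the last may be shorter. The *node* at step $t$ consists of $t$, the state at the start of the current window, and $M_{t-1}$.

A *$\kappa$-drift* $\theta$ assigns to each node a vector in $\mathbb R^N$ of norm at most $\kappa$. We write $\theta_t$ for its value at the node of step $t$. Under the law $\mathbb P_\theta$, given $\mathcal F_{t-1}$, the input $X_t$ has independent coordinates and mean $\theta_t$. In particular, $\mathbb P_0$ corresponds to uniform inputs.

**Fact 4.1.** *For $\kappa$-drifts $\theta$ and $\theta'$:*

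(a) $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le2\sum_t\mathbb E_\theta\|\theta_t-\theta'_t\|^2$.

(b) *If $\sum_t\|\theta_t-\theta'_t\|^2\le a$ on every run, then $\mathbb E_\theta(d\mathbb P_{\theta'}/d\mathbb P_\theta)^k\le e^{2k^2a}$ for all real $k\ge0$.*

*Proof.* Consider one sign $X$ whose two means are $u,u'\in[-\frac12,\frac12]$. Its likelihood ratio is $1+y$, where $y=(u'-u)X/(1+uX)$. Under mean $u$ we have $\mathbb Ey=0$, $\mathbb Ey^2\le2(u-u')^2$ and $|y|\le2|u-u'|$. Part (a) follows from $\mathrm{KL}\le\chi^2$ and the chain rule. Part (b) follows from $(1+y)^k\le e^{ky}$ and Hoeffding's lemma. □

### 4.1 Martingales on Few Points

**Lemma 4.2.** *Let $Z_0,\dots,Z_\tau$ be an $(\mathcal F_t)$-martingale in a Euclidean space. Suppose all its values lie in a set of at most $W$ points, and $\mathbb E\|Z_\tau-Z_0\|\le1$. Put $\Gamma_t=\mathbb E[X_t(Z_t-Z_{t-1})^\top\mid\mathcal F_{t-1}]$. Then for every $k\ge1$,*
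$$\sum_{t=1}^\tau\mathbb E\,\sigma_k(\Gamma_t)\le W^{1/k}\sqrt{2N\log W}.$$

*Proof.* Let $\mathcal A$ be the set of values. We may assume $|\mathcal A|=W\ge2$. Let $\gamma$ be the standard Gaussian measure. For $h:\mathcal A\to\mathbb R$, consider
$$\int\max_{a\in\mathcal A}\big(\langle q,a\rangle-h(a)\big)\,d\gamma(q)+\frac1W\sum_ah(a).$$
This convex function of $h$ is invariant under adding constants, and is at least $\operatorname{mean}h-\min h$. So it has a minimizer $h$.

Let $C_a$ be the set of $q$ for which $a$ attains the maximum. Ties have measure zero, so differentiating in $h(a)$ gives $\gamma(C_a)=1/W$. By definition,
$$h(a')-h(a)\ge\langle q,a'-a\rangle\quad\text{for all }q\in C_a,\ a'\in\mathcal A.\tag{4.1}$$

*The total increase of $h$ is small.* For a unit vector $v$, the half-space $\langle q,v\rangle>\sqrt{2\log W}$ has measure less than $1/W$, so it contains no cell $C_a$. Applying (4.1) with $a=Z_\tau$ and $a'=Z_0$ therefore gives
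$$h(Z_\tau)-h(Z_0)\le\sqrt{2\log W}\,\|Z_\tau-Z_0\|.\tag{4.2}$$

*A step of high rank increases $h$.* Condition on $\mathcal F_{t-1}$, and write $a=Z_{t-1}$ and $\Delta=Z_t-a$. For any $q,q'\in C_a$,
$$\mathbb E[h(Z_t)-h(a)]\overset{①}\ge\mathbb E\max\{\langle q,\Delta\rangle,\langle q',\Delta\rangle\}\overset{②}=\tfrac12\mathbb E|\langle q-q',\Delta\rangle|\overset{③}\ge\frac{\|\Gamma_t(q-q')\|}{2\sqrt N}.$$
Here ① is (4.1), ② uses $\mathbb E\Delta=0$, and ③ uses $\|X_t\|=\sqrt N$.

Suppose $\sigma_k(\Gamma_t)>0$. If $C_a$ had width at most $2W^{-1/k}$ along each of the top $k$ right singular vectors of $\Gamma_t$, its measure would be at most $(2/\sqrt{2\pi})^k/W<1/W$. So we can choose $q,q'$ with $\|\Gamma_t(q-q')\|\ge2W^{-1/k}\sigma_k(\Gamma_t)$.

Thus in every case step $t$ increases $h$ by at least $W^{-1/k}\sigma_k(\Gamma_t)/\sqrt N$ in conditional expectation. Sum over $t$ and compare with (4.2). □

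### 4.2 One Subspace for All Tests

Fix a window and its starting state. Number its steps $1,\dots,\tau$, where $\tau\le1/\kappa$, and let $Y$ be its final state. A *test* is a function $\varphi$ with $\mathbb E_0\varphi(Y)^2\le1$. Its sensitivity at step $t$ is
$$g_t^\varphi=\mathbb E_0[\varphi(Y)X_t\mid\mathcal F_{t-1}],$$
which depends only on the node.

**Lemma 4.3.** *One can assign to each node of the window a projector $\Pi_t$ of rank at most $r=O(1+S/\log\frac1\kappa)$ such that every test satisfies*
$$\sum_t\mathbb E_0\|(\mathrm{Id}-\Pi_t)g_t^\varphi\|\le2N^{3/2}\kappa^{-1/4}.$$

*Proof.* Put $W=(\tau+1)2^S$, $k=\lceil8\log W/\log\frac1\kappa\rceil$ and $r=2k$. If $k\ge N$, take $\Pi_t=\mathrm{Id}$. Otherwise we have $W^{1/k}\le\kappa^{-1/8}$ and $2\log W\le\frac N4\log\frac1\kappa\le N\kappa^{-1/4}$.

Let $\mathcal P$ be the compact convex set of assignments, to the nodes, of symmetric matrices with $0\preceq P_t\preceq\mathrm{Id}$ and $\operatorname{tr}P_t\le k$. Define
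$$F(P,\varphi)=\sum_t\mathbb E_0\|(\mathrm{Id}-P_t)g_t^\varphi\|,$$
which is convex and continuous in $P$.

Take finitely many tests $\varphi_j$ with probability weights $\pi_j$. The martingale $Z_t=(\sqrt{\pi_j}\,\mathbb E_0[\varphi_j(Y)\mid\mathcal F_t])_j$ is a function of $(t,M_t)$, and it satisfies the hypotheses of Lemma 4.2. The columns of $\Gamma_t$ are $\sqrt{\pi_j}\,g_t^{\varphi_j}$. Let $P_t$ project onto the top $k-1$ eigenvectors of $\Gamma_t\Gamma_t^\top$. Then
$$\sum_j\pi_jF(P,\varphi_j)\le\sum_t\mathbb E_0\|(\mathrm{Id}-P_t)\Gamma_t\|_{\mathrm F}\le\sqrt N\sum_t\mathbb E_0\sigma_k(\Gamma_t)\le N^{3/2}\kappa^{-1/4}.$$

By the minimax theorem, a single $P\in\mathcal P$ achieves this bound for each of the finitely many tests. By compactness, a single $P$ achieves it for all tests. Let $\Pi_t$ project onto the eigenvectors of $P_t$ with eigenvalue at least $\frac12$. Its rank is at most $2k$, and $\|(\mathrm{Id}-\Pi_t)g\|\le2\|(\mathrm{Id}-P_t)g\|$ for every $g$. □

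### 4.3 The Structure Theorem

> **Theorem 4.4.** *For every program and every $\kappa\in(0,\frac12]$, one can assign to each node a projector $\Pi_t$ of rank at most $r=O(1+S/\log\frac1\kappa)$ such that, for all $\kappa$-drifts $\theta$ and $\theta'$,*
> $$\mathrm{KL}\big(\mathrm{law}_\theta(M_T)\,\big\|\,\mathrm{law}_{\theta'}(M_T)\big)\le4\sum_{t=1}^T\mathbb E_\theta\|\Pi_t(\theta_t-\theta'_t)\|^2+O\big(N^3\sqrt\kappa\,(1+T\kappa^2)\big).$$

Compared with Fact 4.1(a), only $r$ of the $N$ directions count at each node. The remainder can be small even when $T\kappa^2\gg1$, where an observer with unlimited memory may tell the drifts apart.

*Proof of Theorem 4.4.* Use the projectors of Lemma 4.3. Under either drift, the states at the ends of the windows form a Markov chain, and there are at most $1+2T\kappa$ windows. By the chain rule and data processing, it suffices to prove the inequality for one window with a fixed starting state, with remainder $O(N^3\kappa^{3/2})$. Below, $\|\cdot\|_2$ is the norm of $L^2(\mathbb P_0)$, and we use $\tau\kappa^2\le\kappa$ throughout.

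*Step 1: linearization.* Let $\lambda_t=\prod_j(1+\theta_{t,j}X_{t,j})$ and $\Lambda_t=\lambda_1\cdots\lambda_t$, so that $\Lambda_\tau=d\mathbb P_\theta/d\mathbb P_0$. Then
$$\Lambda_\tau-1-\sum_t\langle\theta_t,X_t\rangle=\sum_t(\Lambda_{t-1}-1)(\lambda_t-1)+\sum_t\big(\lambda_t-1-\langle\theta_t,X_t\rangle\big).$$
Both sums on the right consist of martingale differences. Given the past, $\lambda_t-1$ has second moment at most $e^{\kappa^2}-1\le2\kappa^2$. Each term of the last sum has second moment at most $e^{\kappa^2}-1-\kappa^2\le\kappa^4$. Also $\|\Lambda_t-1\|_2^2\le e^\kappa-1\le2\kappa$. So the right side has norm at most $3\kappa$.

*Step 2: the final state in $L^2$.* Let $q=\mathbb E_0[\Lambda_\tau\mid Y]$ be the density of $Y$ under $\theta$, and define $q'$ likewise. Put $\delta_t=\theta_t-\theta'_t$. Step 1 gives
$$\|q-q'\|_2\le\sup_\varphi\sum_t\mathbb E_0\langle g_t^\varphi,\delta_t\rangle+6\kappa .$$
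The variables $\langle g_t^\varphi,X_t\rangle$ are orthogonal, and Bessel's inequality gives $\sum_t\mathbb E_0\|g_t^\varphi\|^2\le1$. Split each inner product along $\Pi_t$ and $\mathrm{Id}-\Pi_t$. Cauchy–Schwarz and Lemma 4.3 yield
$$\|q-q'\|_2\le\Big(\sum_t\mathbb E_0\|\Pi_t\delta_t\|^2\Big)^{1/2}+4N^{3/2}\kappa^{3/4}+6\kappa.\tag{4.3}$$

*Step 3: from $L^2$ to KL.* The divergence is at most $\mathbb E_0[(q-q')^2/q']$. The event $q'\ge\frac12$ contributes at most $2\|q-q'\|_2^2$.

Fact 4.1(b), applied in both directions, and Jensen's inequality show that the moments of $q$ and $q'$ of order $\pm k$ are at most $e^{8k^2\kappa}$ for $k\ge1$. Hence $(q-q')^2/q'$ has second moment $O(1)$. Taking $k=\kappa^{-1/2}$ also gives $\mathbb P_0[q'<\frac12]\le e^82^{-1/\sqrt\kappa}$. By Cauchy–Schwarz, the event $q'<\frac12$ contributes $O(\kappa^2)$.

With (4.3), the divergence is at most $4\sum_t\mathbb E_0\|\Pi_t\delta_t\|^2+O(N^3\kappa^{3/2})$. Finally, $\sum_t\|\Pi_t\delta_t\|^2\le4\kappa$ and $\mathbb E_0|\Lambda_\tau-1|\le\sqrt{2\kappa}$. So replacing $\mathbb E_0$ by $\mathbb E_\theta$ costs $O(\kappa^{3/2})$. □

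## 5 Lower Bounds for Masters with Bounded Memory

We state the lower bound in terms of $w$, the number of words of $\log(D\mathcal V/\varepsilon)$ bits. This is slightly stronger than a bound in terms of $S$.

> **Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\frac1m\le\alpha<0.1$ and $\varepsilon\le cD\mathcal V(md)^{-18}$, and put $w=1+S/\log(D\mathcal V/\varepsilon)$. Every $S$-bit master that is $\varepsilon$-accurate on linear objectives has*
> $$T=\Omega\bigg(\frac{D^2\mathcal V^2}{\varepsilon^2}\Big(\frac{\alpha d}{w\log^2(md)}+\frac\alpha{\sqrt w\,\log(md)}\Big)\bigg).$$

Theorem 5.4 and Remark 5.2 of [1] give $T=\widetilde\Omega\big((\frac1m+\alpha^2)D^2\mathcal V^2/\varepsilon^2\big)$ for linear objectives, regardless of memory. Together with Theorem 5.1, this proves Theorem 1.

**Parameters.** Set
$$N=md,\qquad\ell=\log N,\qquad\rho=\frac{200\varepsilon}{D\mathcal V},\qquad p=\frac\alpha{20},\qquad\kappa=20\rho N^2 .$$
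Note that $N>10$ and $1/p\le20m$. We assume $T\rho^2\le N$, since otherwise the theorem holds.

**Hard instances.** We use the first $d'$ coordinates, where $d'=d$ in Section 5.1 and $d'=1$ in Section 5.2. Draw $\mu$ uniformly from $\{\pm\rho\}^{d'}$. Let $\omega\in\{\pm1\}^{d'}$ have independent coordinates and mean $\mu$, and define
$$f_\omega(x)=-\frac{\mathcal V}{2\sqrt{d'}}\langle\omega,x\rangle .$$
The gradient noise has norm at most $\mathcal V$, and the minimum value is $-100\varepsilon$. An $\varepsilon$-approximate minimizer $x$ therefore satisfies $\big\|x/D-\mu/\|\mu\|\big\|^2\le0.02$. In particular, it has the sign of $\mu$ in at least $98\%$ of the $d'$ coordinates.

Our Byzantine machines also reply with scaled sign vectors. The master is then a program with inputs in $\{\pm1\}^{md'}$. Theorem 4.4 provides projectors $\Pi_t$ of rank at most $r$, where $1\le r=O(w)$. They depend neither on $\mu$ nor on the Byzantine set.

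Put each machine in a set $I$ independently with probability $p$. An *attack* specifies two $\kappa$-drifts for each pair $(\mu,I)$:

- a *real* drift $\theta$, whose $i$-th block equals $\mu$ for every $i\notin I$;
- a *simulated* drift $\theta'$.

**Lemma 5.2.** *Suppose $\mathbb E_{\mu,I}\sum_t\mathbb E_{\theta'}\|\Pi_t(\theta_t-\theta'_t)\|^2\le10^{-4}$. Then under the simulated drift, averaged over $\mu$ and $I$, the output is an $\varepsilon$-approximate minimizer with probability at least $0.6$.*

*Proof.* With probability at least $0.95$ we have $|I|\le\alpha m$. In that case the real drift describes a legal adversary, because the adversary knows the node. So the real success probability is at least $0.95\cdot\frac23>0.63$.

By Theorem 4.4, the average divergence of the simulated final state from the real one is at most $4\cdot10^{-4}+O(N^9\sqrt\rho)$. This is at most $10^{-3}$ when $c$ is small. By Pinsker's and Jensen's inequalities, the two success probabilities differ by less than $0.03$. □

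### 5.1 Lower Bound of Order $\alpha d/w$

The next lemma says that a random set of machines can cancel the sketched signal, apart from about $r/p$ directions that are fixed in advance.

**Lemma 5.3.** *Let $\Pi$ be a projector of rank at most $r$ on $(\mathbb R^d)^m$. There are projectors $P_1,\dots,P_m$ on $\mathbb R^d$, of total rank at most $R=O(r\ell^2/p)$, with the following property. For every $\mu$ and $I$ there is $h=(h_i)$, with $h_i=0$ for $i\notin I$, such that*
$$\|h\|^2\le\frac{2m\|\mu\|^2}p\qquad\text{and}\qquad\mathbb E_I\big\|\Pi\,(\mu+h_i-P_i\mu)_{i\in[m]}\big\|^2\le3N^{-7}m\|\mu\|^2 .$$

*Proof.* Write $\Pi=\Phi^\top\Phi$, where $\Phi=[\Phi_1\cdots\Phi_m]$ has $r'\le\min\{r,N\}$ orthonormal rows. Put $\lambda=N^{-7}$ and $u=p/(8\log(N/\lambda))$. Starting from $P_i=0$, maintain
$$H_i=\Phi_i(\mathrm{Id}-P_i),\qquad K=\lambda\,\mathrm{Id}+\sum_iH_iH_i^\top .$$
While some $H_i^\top K^{-1}H_i$ has an eigenvalue above $u$, take a corresponding unit eigenvector $v$. It is orthogonal to the range of $P_i$, and we add $vv^\top$ to $P_i$.

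Each such step subtracts $(H_iv)(H_iv)^\top$ from $K$, so it multiplies $\det K$ by at most $1-u$. The determinant starts at $(1+\lambda)^{r'}$ and never falls below $\lambda^{r'}$. Hence there are at most $r\log(2/\lambda)/u=O(r\ell^2/p)$ steps.

Now let $K_I=p\lambda\,\mathrm{Id}+\sum_{i\in I}H_iH_i^\top$, so that $\mathbb EK_I=pK$. After cutting its deterministic term into small pieces, $K^{-1/2}K_IK^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $u$. By Lemma 2.4, $K_I\succeq\frac p2K$ with probability at least $1-\lambda$.

Put $y=\sum_iH_i\mu$. On the event $K_I\succeq\frac p2K$, set $h_i=-H_i^\top K_I^{-1}y$ for $i\in I$. Since $\Phi_iH_i^\top=H_iH_i^\top$, the residual is
$$e=\Phi\,(\mu+h_i-P_i\mu)_i=p\lambda K_I^{-1}y .$$
Moreover,
$$\|h\|^2+\frac{\|e\|^2}{p\lambda}=y^\top K_I^{-1}y\le\frac2p\,y^\top K^{-1}y\le\frac2p\,m\|\mu\|^2 .$$
The last step uses $H^\top K^{-1}H\preceq\mathrm{Id}$ for $H=[H_1\cdots H_m]$. Off the event, set $h=0$, so that $\|e\|^2\le m\|\mu\|^2$. Altogether $\mathbb E\|e\|^2\le3\lambda m\|\mu\|^2$. □

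*Proof of Theorem 5.1, first term.* Apply Lemma 5.3 at every node, and take
$$\theta_t=(\mu+h_{t,i})_i,\qquad\theta'_t=(P_{t,i}\,\mu)_i .$$
Both have norm at most $\rho\sqrt N(1+\sqrt{2/p})\le\kappa$. The law $Q_\mu$ of the simulated run does not depend on $I$, so we may average over $I$ at each node separately. The quantity in Lemma 5.2 is then at most $3N^{-6}T\rho^2\le10^{-4}$.

Thus, in the simulation, the expected fraction of correct signs is at least $0.6\cdot0.98=0.588$. Let $\mu^j$ be $\mu$ with coordinate $j$ flipped. Pairing $\mu$ with $\mu^j$ shows that this fraction is at most $\frac12+\frac12\mathbb E_{\mu,j}\mathrm{TV}(Q_\mu,Q_{\mu^j})$. Pinsker's inequality then gives $\mathbb E_{\mu,j}\mathrm{KL}(Q_\mu\|Q_{\mu^j})\ge0.06$.

On the other hand, $P_{t,i}$ depends only on the node. By Fact 4.1(a),
$$\frac1d\sum_j\mathrm{KL}(Q_\mu\|Q_{\mu^j})\le\frac{8\rho^2}d\sum_t\mathbb E_{Q_\mu}\sum_{i,j}\|P_{t,i}e_j\|^2\le\frac{8T\rho^2R}d .$$
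Hence $T\rho^2=\Omega(d/R)=\Omega\big(\alpha d/(w\ell^2)\big)$. □

### 5.2 Lower Bound of Order $\alpha/\sqrt w$

Now $d'=1$, so $\mu=\pm\rho$ and $\Pi_t$ acts on $\mathbb R^m$. Put $k=\lceil\ell\rceil+2$ and $u=p\sqrt r/k$. Suppose, for a small constant $c_0\in(0,1)$, that
$$T\rho^2\le\frac{c_0\,p}{k\sqrt r}.\tag{5.1}$$

Call machine $i$ *watched* at a node if $\|\Pi_te_i\|^2>u$. At most $r/u$ machines are watched. Let $a_t$ be their indicator vector, and let $E_t$ project onto the other coordinates. Define $z\in\mathbb R^m$ by $z_i=1-\mathbf 1[i\in I]/p$, so that $\mathbb Ez=0$. The attack is
$$\theta_t=\mu\,(a_t+E_tz),\qquad\theta'_t=\Pi_t\theta_t .$$
In words, a Byzantine machine is truthful while watched, and otherwise pushes against $\mu$. Both drifts have norm at most $\rho\sqrt m/p\le\kappa$, and $\Pi_t(\theta_t-\theta'_t)=0$.

Let $Q_{\mu,I}$ be the law of the simulated run, and let $Q_\mu$ be its mixture over $I$.

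**Lemma 5.4.** *Fix $\mu$ and assume (5.1). In the simulation, the posterior mean $\bar z_t=\mathbb E[z\mid\mathcal F_t]$ satisfies $\mathbb E\|\bar z_t\|^2\le18T\rho^2r/p^2+e^2$ for every $t$.*

*Proof.* Fix $i$ and $I\setminus\{i\}$. Let $Q^0$ and $Q^1$ be the laws of the whole run when $i\notin I$ and when $i\in I$, and let $\Lambda=dQ^1/dQ^0$. The two drifts differ by $\pm(\rho/p)\Pi_tE_te_i$. The squared norms of these differences sum to at most $T\rho^2u/p^2\le k^{-2}$. So Fact 4.1(b) gives $\mathbb E_{Q^0}\Lambda^k\le e^2$.

Given the whole run and $I\setminus\{i\}$, the posterior mean of $z_i$ is $(1-p)(1-\Lambda)/(1-p+p\Lambda)$. Its second moment under $(1-p)Q^0+pQ^1$ is at most
$$\mathbb E_{Q^0}(\Lambda-1)^2\le9\,\mathbb E_{Q^0}(\sqrt\Lambda-1)^2+4^{2-k}\,\mathbb E_{Q^0}\Lambda^k,$$
where we split according to whether $\Lambda\le4$. The last term is at most $e^2/m$. The Hellinger term $\mathbb E_{Q^0}(\sqrt\Lambda-1)^2$ is at most the KL divergence in either direction.

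By Jensen's inequality, conditioning on less can only lower the second moment. Summing over $i$ and using Fact 4.1(a), we get
$$\mathbb E\|\bar z_t\|^2\le9\,\mathbb E_I\sum_i\mathrm{KL}\big(Q_{\mu,I}\,\|\,Q_{\mu,I\triangle\{i\}}\big)+e^2\le\frac{18T\rho^2r}{p^2}+e^2,$$
because $\sum_i\|\Pi_tE_te_i\|^2\le r$ at every node. □

*Proof of Theorem 5.1, second term.* Assume (5.1). Under $Q_\mu$, given $\mathcal F_{t-1}$, the density of $X_t$ with respect to the uniform distribution is the posterior average of $\prod_j(1+\theta'_{t,j}X_{t,j})$. Expand it in monomials. By Jensen's inequality, the terms of degree at least two contribute at most $e^{\kappa^2}-1-\kappa^2\le\kappa^4$ to its $\chi^2$-divergence from uniform. The linear terms contribute
$$\big\|\mathbb E[\theta'_t\mid\mathcal F_{t-1}]\big\|^2\le\rho^2\|a_t+E_t\bar z_{t-1}\|^2\le\rho^2\big(r/u+\|\bar z_{t-1}\|^2\big).$$
The chain rule, Lemma 5.4 and (5.1) now give
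$$\mathrm{KL}(Q_\mu\|\mathbb P_0)\le T\rho^2\Big(\frac ru+\frac{18T\rho^2r}{p^2}+e^2\Big)+T\kappa^4=O(c_0)+O(N^9\rho^2).$$
For small $c_0$ and $c$, Pinsker's inequality and the triangle inequality imply $\mathrm{TV}(Q_\rho,Q_{-\rho})<0.2$. The simulated output then has the sign of $\mu$ with probability less than $0.6$, contradicting Lemma 5.2. So (5.1) fails, which means $T\rho^2=\Omega\big(\alpha/(\sqrt w\,\ell)\big)$. □
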